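\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{statement}[theorem]{Statement}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}

\title{Calibrating Averaged Momentum Methods\\ Without Solving the Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suvorikova, Dvinskikh, Dorn, and Gasnikov found necessary and sufficient
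conditions for averaged SGD, heavy ball, and Nesterov's method to attain the
Polyak--Ruppert mean and variance along the least-curved direction of a
quadratic. Their proof solves the noiseless recursion for each method and
estimates the resulting series. We give a shorter proof in which the
recursion is never solved. A single induction places the query point between
the iterate and its momentum-corrected version. It follows that the response
$S_m$ accumulated in $m$ rounds and the total response $B$ satisfy
$mB/(m+B)\le S_m\le B$, and this inequality gives both necessity and
sufficiency. The argument covers a class of parameters containing all three
methods. Two further short steps recover the uniform Berry--Esseen bound and
the spectral separation of the momentum methods. They also give an explicit
remainder for heavy ball and reduce the constant for Nesterov's method from
$30$ to $10$.
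\end{abstract}

\section{Introduction}
\label{sec:intro}

The average of a stochastic gradient trajectory is, in the limit, as accurate
as the empirical risk minimizer \citep{polyak1992}. A run of finite length
differs from this limit in three respects. It remembers its starting point,
it has not finished reacting to its latest observations, and its law is not
exactly Gaussian. \citet{suvorikova2026} determined when these effects
disappear for SGD, heavy ball (HB), and Nesterov's accelerated gradient method
(NAG) on quadratics with additive noise. Their main theorem concerns the
least-curved direction. With $m$ rounds, batch size $b$, and standardized
initial error $\theta$, the mean and variance are asymptotically correct if
and only if
\[
 B/m\to0\qquad\text{and}\qquad |\theta|B\sqrt{b/m}\to0 .
\]
The method appears only through its memory $B$, which equals the condition
number $\kappa$ for SGD and has order $\sqrt\kappa$ for HB and NAG. The proof,
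in contrast, computes the entire noiseless trajectory of each method. This
raises a question:
\emph{Can the criterion be read directly from the update rule?}

The only earlier proof we know is that of \citet{suvorikova2026}, and the
formulation of the results below is theirs. Our tools have several
precedents. The momentum-corrected iterate was used for Ces\`aro averages of
HB by \citet{ghadimi2015}, and it also occurs in the nonlinear part of
\citet{suvorikova2026}. Evaluating the squared response of a linear recursion
without its roots is classical in control theory \citep{astrom1970}.
\citet{mohammadi2021,mohammadi2025} compute the stationary variance of
momentum methods from a Lyapunov equation, and the second paper expresses it
through the three stability margins that we use as well.
\citet{samuelson2024} study the effect of averaging on this variance.
\citet{orvieto2023} and \citet{merkulov2023} construct other explicit Lyapunov
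functions for momentum on quadratics.
\emph{Our observation is that the order of three points on a line already
decides calibration.}

Start the noiseless method at distance one from the minimizer along the
least-curved direction. Let $\eps_j$, $r_j$, and $c_j$ be the errors of the
iterate, the query point, and the corrected iterate, and put
$S_m=\sum_{j<m}r_j$. The update rule and one induction give
\[
 c_j=1-S_j/B,\qquad 0\le c_j\le r_j\le\eps_j\le1 .
\]
Hence $c_j$ is nonincreasing, so $0\le mc_m\le S_m$. Rearranged, this is
\begin{equation}
 \frac{mB}{m+B}\le S_m\le B,
 \label{eq:key}
\end{equation}
from which the criterion is immediate.

\paragraph{Contribution.}
We reprove the main theorem and its companion results on finite-variance
quadratics. Table~\ref{tab:comparison} lists the steps that are replaced.

\begin{itemize}
\item \textbf{Bias and variance thresholds.}
Inequality \eqref{eq:key} proves both directions of the main theorem, for the
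three methods at once and at every horizon. It needs only a damping condition
on the parameters (Section~\ref{sec:calibration}).

\item \textbf{Uniform Gaussian approximation.}
The decrements of the response are subadditive. This prevents any observation
from dominating the average and gives the Berry--Esseen bound with its
original constant (Section~\ref{sec:calibration}).

\item \textbf{Separation of HB and NAG.}
One sum of two squares telescopes for every stable method and every
eigenvalue. It gives the HB variance excess $\kappa^{3/2}/(8m)$ and the NAG
bound $10\sqrt\kappa/m$ (Section~\ref{sec:spectrum}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The deterministic steps of the two proofs.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}p{0.17\linewidth}Xp{0.27\linewidth}@{}}
\toprule
Result & \citet{suvorikova2026} & This paper\\
\midrule
Main theorem & Three explicit responses and monotonicity checks; their sums
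and tails; a subsequence argument for necessity; an exponential tail bound
for the mean & One induction, giving \eqref{eq:key}\\[2pt]
Gaussian shape & Explicit increments compared with binomial weights &
Subadditivity\\[2pt]
HB and NAG across the spectrum & Explicit stiff response; complex roots and
two auxiliary quadratic inequalities; series for the squared responses &
One telescoping identity, and a reflection for HB\\
\bottomrule
\end{tabularx}
\end{table}

The simplification lies in the deterministic analysis. The probabilistic steps
are standard and follow the original paper. The main theorem uses no outside
result, and the distributional statements use only the Lindeberg and
Berry--Esseen theorems. We do not revisit the extensions to heavy tails,
state-dependent noise, or nonlinear objectives.

\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:calibration}
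and~\ref{sec:spectrum} state the results for the least-curved direction and
for the whole spectrum. Appendix~\ref{app:law} derives the law of the output,
and Appendix~\ref{app:proofs} contains the remaining proofs. The main theorem
needs only Appendices~\ref{app:law} and~\ref{app:main}.

\section{Problem Statement}
\label{sec:setup}

This section recalls the model of \citet{suvorikova2026} and isolates the
property shared by their three parameter policies.

The objective is $f(x)=\frac12\langle x-x_\star,H(x-x_\star)\rangle$, where
$H$ is symmetric with extreme eigenvalues $0<\mu\le L$, and $\kappa:=L/\mu$.
A gradient call at $x$ returns $H(x-x_\star)+\xi$.

\begin{assumption}[Additive noise]
The noises of different calls are independent and centered, with a common
finite covariance $\Sigma$.
\end{assumption}

\paragraph{Batching and methods.}
Round $k\ge0$ averages $b$ calls at one query point, so its noise is
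$\eta_{k+1}:=b^{-1}\sum_{\ell=1}^b\xi_{k+1,\ell}$. Fix $\alpha>0$,
$\beta\in[0,1)$, and $\gamma\ge0$. The errors $e_k$ of the iterates and $u_k$
of the query points evolve from a deterministic $e_{-1}=e_0$ by
\begin{equation}
 u_k=e_k+\gamma(e_k-e_{k-1}),\qquad
 e_{k+1}=e_k+\beta(e_k-e_{k-1})-\alpha g_k,\qquad g_k=Hu_k+\eta_{k+1}.
 \label{eq:method}
\end{equation}
After $N:=mb$ calls the output is $x_\star+\bar u_m$, where
$\bar u_m:=m^{-1}\sum_{k=0}^{m-1}u_k$.

\paragraph{Offline reference.}
Let bars denote averages over rounds $t,\dots,t+m-1$. The empirical risk
$f(x)+\langle\bar\eta,x\rangle$ has a minimizer whose error is
$-H^{-1}\bar\eta=\bar u-H^{-1}\bar g$, however the query points were chosen.
Summing \eqref{eq:method} gives
$\alpha m\bar g=e_t-e_{t+m}+\beta(e_{t+m-1}-e_{t-1})$. These two identities
are the online--offline bridge of \citet{suvorikova2026}. The offline error
has covariance $V_\star/N$, with $V_\star:=H^{-1}\Sigma H^{-1}$, and this is
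the target for $\bar u_m$.

\paragraph{Responses and damping.}
For an eigenvalue $\lambda$ of $H$, put
\[
 a:=\alpha\lambda,\qquad q:=\beta-a\gamma,\qquad B:=(1-\beta)/a .
\]
The noiseless trajectory from a unit start is defined by
$\eps_{-1}=\eps_0=1$ and
\begin{equation}
 r_j=\eps_j-\gamma(\eps_{j-1}-\eps_j),\qquad
 \eps_{j+1}=\eps_j-\beta(\eps_{j-1}-\eps_j)-ar_j\qquad(j\ge0).
 \label{eq:response}
\end{equation}
Set $S_m:=\sum_{j<m}r_j$, $Q_m:=\sum_{j<m}r_j^2$, and $w_j:=1-r_j$. We write
$r_j(\lambda)$, $S_m(\lambda)$, and so on when the eigenvalue is not clear
from the context.

\begin{assumption}[Damping]
\label{ass:damping}
At $\lambda=\mu$ we have $q\ge0$, and $\rho:=\sqrt q$ satisfies
$\gamma\le\beta\le\rho\le1-\sqrt a$.
\end{assumption}

The names SGD, HB, and NAG refer to the policies in Table~\ref{tab:policies},
which shows that each satisfies the assumption for every $\kappa\ge1$. So
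does every method with $\gamma=0$ and $\alpha\mu\le(1-\sqrt\beta)^2$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{The three policies at $\lambda=\mu$, with $\varkappa:=\sqrt\kappa$.}
\label{tab:policies}
\begin{tabular}{@{}lcccccc@{}}
\toprule
 & $\alpha$ & $\gamma$ & $\beta$ & $\rho$ & $1-\sqrt a$ & $B$\\
\midrule
SGD & $1/L$ & $0$ & $0$ & $0$ & $\frac{\varkappa-1}{\varkappa}$ & $\kappa$\\
HB & $4/(\sqrt L+\sqrt\mu)^2$ & $0$
 & $\bigl(\frac{\varkappa-1}{\varkappa+1}\bigr)^2$
 & $\frac{\varkappa-1}{\varkappa+1}$ & $\frac{\varkappa-1}{\varkappa+1}$
 & $\varkappa$\\
NAG & $1/L$ & $\frac{\varkappa-1}{\varkappa+1}$
 & $\frac{\varkappa-1}{\varkappa+1}$ & $\frac{\varkappa-1}{\varkappa}$
 & $\frac{\varkappa-1}{\varkappa}$ & $\frac{2\kappa}{\varkappa+1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bias, variance, and Gaussian shape}
\label{sec:calibration}

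We first treat the two moments of the output and then its distribution.
Throughout this section $\lambda=\mu$ and Assumption~\ref{ass:damping} holds.

\paragraph{The least-curved direction.}
Take a unit eigenvector $\bv_\mu$ with
$\sigma_\mu^2:=\bv_\mu^\trans\Sigma\bv_\mu>0$, and define
\[
 \theta:=\frac{\mu\,\bv_\mu^\trans e_0}{\sigma_\mu},\qquad
 \zeta_{i,\ell}:=\frac{\bv_\mu^\trans\xi_{i,\ell}}{\sigma_\mu},\qquad
 Z_m:=\frac{\mu\sqrt N}{\sigma_\mu}\,\bv_\mu^\trans\bar u_m .
\]
Projecting the formula of Proposition~\ref{prop:law} on $\bv_\mu$ gives
\begin{equation}
 Z_m=\theta\sqrt{b/m}\,S_m
 -\frac1{\sqrt N}\sum_{i=1}^m\sum_{\ell=1}^b w_{m-i}\,\zeta_{i,\ell}.
 \label{eq:law}
\end{equation}
Therefore
\begin{equation}
 h_m:=\E Z_m=\theta\sqrt{b/m}\,S_m,\qquad
 v_m:=\Var Z_m=\frac1m\sum_{j<m}w_j^2=1-\frac{2S_m-Q_m}{m}.
 \label{eq:moments}
\end{equation}

\begin{statement}[Main theorem]
\label{st:main}
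For all $m,b\ge1$,
\begin{equation}
 \frac m{m+B}\le\frac{S_m}B\le1,\qquad
 \frac B{m+B}\le1-v_m\le\frac{2B}m .
 \label{eq:finite}
\end{equation}
In particular, $B=\sum_{j\ge0}r_j$. Along any sequence in which $m$, $b$,
$\kappa$, $\theta$, and the method may all vary,
\begin{align*}
 v_m\to1&\iff B/m\to0,\\
 (h_m,v_m)\to(0,1)&\iff B/m\to0\ \text{ and }\ |\theta|B\sqrt{b/m}\to0 .
\end{align*}
If $B/m\to0$, then $h_m=\theta B\sqrt{b/m}\,(1+o(1))$. If moreover
$\theta^2bB^2/m\to\Lambda\in[0,\infty]$, then the relative risk $\E Z_m^2$
tends to $1+\Lambda$.
\end{statement}

Appendix~\ref{app:main} gives the proof. The statement contains Statement~3.1
of \citet{suvorikova2026} together with the detailed form in their appendix.
For $b=1$ and fixed $\theta\ne0$, the last column of
Table~\ref{tab:policies} turns it into their thresholds $m\gg\kappa^2$ for
SGD and $m\gg\kappa$ for HB and NAG.

\begin{statement}[Critical batch]
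\label{st:batch}
Let the $\zeta_{i,\ell}$ have a common law that does not change along the
sequence. If $N\to\infty$, $bB/N\to0$, and $\theta Bb/\sqrt N\to h\in\R$, then
$Z_m\Rightarrow\cN(h,1)$. For $z>0$, the coverage of the interval for
$\bv_\mu^\trans x_\star$ with half-width $z\sigma_\mu/(\mu\sqrt N)$ around the
projected output tends to $\Phi(z-h)-\Phi(-z-h)$.
\end{statement}

Here $\Phi$ is the standard normal distribution function, and $\phi$ will
denote its density. For $\theta\ne0$ the bias thus becomes visible at batch
size $\sqrt N/(|\theta|B)$. The next result measures the error at finite $N$
in the Kolmogorov distance $\dK$.

\begin{statement}[Uniform Gaussian approximation]
\label{st:shape}
Suppose $\E|\zeta_{i,\ell}|^3\le\nu_3$, and let $C_{\rm BE}$ be the
Berry--Esseen constant for independent summands. For all $m\ge2$ and $b\ge1$,
\[
 \dK\Bigl(\cL\Bigl(\frac{Z_m-h_m}{\sqrt{v_m}}\Bigr),\cN(0,1)\Bigr)
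 \le\frac{\sqrt5\,C_{\rm BE}\nu_3}{\sqrt N}.
\]
For $m\ge4B$ we also have
\[
 \dK\bigl(\cL(Z_m),\cN(0,1)\bigr)
 \le\frac{\sqrt5\,C_{\rm BE}\nu_3}{\sqrt N}+2\phi(1)\frac Bm
 +\frac{|h_m|}{\sqrt{2\pi}} .
\]
\end{statement}

These are Statements~3.2 and~3.3 of \citet{suvorikova2026}, extended to all
damped methods. Both are proved in Appendix~\ref{app:shape}.

\section{Acceleration across the spectrum}
\label{sec:spectrum}

On stiffer directions the response may change sign, and the ordering behind
\eqref{eq:key} is lost. An energy identity takes its place.

For a unit eigenvector $\bv_\lambda$ with
$\sigma_\lambda^2:=\bv_\lambda^\trans\Sigma\bv_\lambda>0$,
Proposition~\ref{prop:law} gives the relative variance
\begin{equation}
 v_m(\lambda):=\frac{N\lambda^2}{\sigma_\lambda^2}
 \Var(\bv_\lambda^\trans\bar u_m)
 =1+\frac{Q_m(\lambda)-2S_m(\lambda)}m .
 \label{eq:relative}
\end{equation}
Define the step-size margin
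\[
 a':=2(1+q)-a=2(1+\beta)-a(1+2\gamma).
\]
Its positivity is the usual stability condition. Whenever $a'>0$,
Proposition~\ref{prop:energy} shows that
\begin{equation}
 Q_\infty=\frac{E_0}{2(1-q)},\qquad |S_m-B|\le\sqrt{\frac{E_0}a},
 \qquad\text{where}\quad
 E_0:=\frac{(1-\beta)^2}a+\frac{(1+\beta)^2}{a'} .
 \label{eq:energy}
\end{equation}
This explains the difference between the two momentum methods. NAG keeps
$a'\ge1$ on the whole spectrum, whereas HB has $a'$ of order $1/\kappa$ at
$\lambda=L$.

\begin{statement}[Heavy ball on the stiffest direction]
\label{st:hb}
For HB and all $\kappa,m,b\ge1$,
\[
 \Bigl|m\bigl(v_m(L)-1\bigr)-\frac{\kappa^{3/2}}8\Bigr|
 \le6\sqrt\kappa+\frac{8\kappa^2}m .
\]
Hence $v_m(L)-1\sim\kappa^{3/2}/(8m)$ when $\kappa\to\infty$ and
$m/\sqrt\kappa\to\infty$, and in that regime $v_m(L)\to1$ if and only if
$m/\kappa^{3/2}\to\infty$. For SGD, $v_m(L)=1-1/m$.
\end{statement}

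\begin{statement}[NAG on every eigendirection]
\label{st:nag}
For NAG, all $\kappa,m,b\ge1$, and every eigenvalue $\lambda$,
\[
 |v_m(\lambda)-1|\le\frac{10\sqrt\kappa}m .
\]
When $\kappa\to\infty$ and $m/\sqrt\kappa\to\infty$, we have
$1-v_m(\mu)\sim\frac{11}4\sqrt\kappa/m$.
\end{statement}

These imply Statements~4.1 and~4.2 of \citet{suvorikova2026}. The proofs are
in Appendix~\ref{app:spectrum}.

\paragraph{Arbitrary directions.}
Suppose $P\preceq\Sigma\preceq\chi P$ for some $P\succ0$ commuting with $H$.
For $\Sigma\succ0$, one admissible value of $\chi$ is the condition number of
$\Sigma$. Then NAG satisfies
\begin{equation}
 \sup_{x\ne0}\Bigl|\frac{N\Var(x^\trans\bar u_m)}{x^\trans V_\star x}-1\Bigr|
 \le(2\chi+10\sqrt\chi)\frac{\sqrt\kappa}m .
 \label{eq:directions}
\end{equation}
Since $\chi\ge1$, this improves the factor $18\chi+6\sqrt\chi$ of
\citet{suvorikova2026}.

\section{Conclusion}

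The calibration thresholds of \citet{suvorikova2026} do not depend on the
explicit form of the trajectory. On the least-curved direction it suffices
that the corrected iterate never crosses the minimizer and stays ahead of the
query point. On the other directions, the variance is controlled by the
stability margins through one telescoping sum. The argument is the same for
SGD, HB, and NAG until their parameters are substituted.

\appendix

\section{Setup Details and the Law of the Output}
\label{app:law}

This section derives the law of the output and two forms of the noiseless
recursion. Neither damping nor stability is needed here.

\begin{proposition}[Cold-start law]
\label{prop:law}
Let $R_j:=r_j(H)$ be the matrix that acts as $r_j(\lambda)$ on the
$\lambda$-eigenspace of $H$. Then
\[
 \bar u_m=\frac1m\sum_{j<m}R_je_0
 -\frac1m\sum_{i=1}^m(I-R_{m-i})H^{-1}\eta_i .
\]
\end{proposition}

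\begin{proof}
In an eigenbasis we may take $H=\lambda$ to be a scalar. The recursion
\eqref{eq:method} is linear with constant coefficients, so there are numbers
$\omega_0,\omega_1,\dots$ such that
\[
 u_k=r_ke_0+\sum_{i=1}^k\omega_{k-i}\,\eta_i
\]
for all real inputs. For $e_0=1$ and $\eta_i\equiv-\lambda$, every observed
gradient is zero and $u_k\equiv1$. Thus
$\sum_{j<k}\omega_j=-(1-r_k)/\lambda$. With $k=m-i$, this sum is the
coefficient of $\eta_i$ in $u_0+\dots+u_{m-1}$.
\end{proof}

\paragraph{Two forms of the recursion.}
Eliminating $r_j$ from \eqref{eq:response} gives
\begin{equation}
 \eps_j-\eps_{j+1}=q(\eps_{j-1}-\eps_j)+a\eps_j\qquad(j\ge0).
 \label{eq:velocity}
\end{equation}
The corrected iterate is
\begin{equation}
 c_j:=\frac{\eps_j-\beta\eps_{j-1}}{1-\beta}
 =\eps_j-\frac\beta{1-\beta}(\eps_{j-1}-\eps_j).
 \label{eq:corrected}
\end{equation}
It has $c_0=1$, and \eqref{eq:response} says that $c_{j+1}=c_j-r_j/B$. Hence
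\begin{equation}
 c_m=1-S_m/B .
 \label{eq:telescope}
\end{equation}

\section{Proofs of the Calibration Results}
\label{app:proofs}

Each subsection proves one property of the noiseless response and then
deduces the corresponding statements.

\subsection{Ordering and the Calibration Thresholds}
\label{app:main}

\begin{proposition}[Ordering]
\label{prop:order}
Under Assumption~\ref{ass:damping}, at $\lambda=\mu$ we have
$0\le c_j\le r_j\le\eps_j\le1$ for all $j\ge0$.
\end{proposition}

\begin{proof}
We show by induction that $0\le\rho\eps_{j-1}\le\eps_j\le\eps_{j-1}$. This
holds at $j=0$. If it holds at $j$, then \eqref{eq:velocity} and
$a\le(1-\rho)^2$ give
\[
 0\le\eps_j-\eps_{j+1}=\rho^2(\eps_{j-1}-\eps_j)+a\eps_j
 \le\rho(1-\rho)\eps_j+(1-\rho)^2\eps_j=(1-\rho)\eps_j,
\]
which is the claim at $j+1$. In particular $\eps_j\le1$. Since $\beta\le\rho$,
the first expression in \eqref{eq:corrected} shows that $c_j\ge0$. Since
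$0\le\gamma\le\beta/(1-\beta)$, comparing the second expression with
\eqref{eq:response} shows that $c_j\le r_j\le\eps_j$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:main}]
By Proposition~\ref{prop:order} and \eqref{eq:telescope}, the sequence $c_j$
is nonincreasing and $r_j\ge c_j\ge c_m\ge0$ for $j<m$. Summing over $j<m$,
\[
 S_m\ge m(1-S_m/B)\ge0 .
\]
This is \eqref{eq:key}, the first half of \eqref{eq:finite}. Because
$0\le r_j\le1$, the number $m(1-v_m)=\sum_{j<m}r_j(2-r_j)$ lies between $S_m$
and $2S_m$, which gives the second half.

The second half of \eqref{eq:finite} shows that $v_m\to1$ if and only if
$B/m\to0$. In that case the first half gives $S_m/B\to1$, so
$h_m=\theta B\sqrt{b/m}\,(1+o(1))$ by \eqref{eq:moments}. The joint criterion
follows, as does the limit of $\E Z_m^2=v_m+h_m^2$.
\end{proof}

The inequality $c_m\le r_m$ can be written as $\sum_{j\ge m}r_j\le Br_m$. If
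$r_j$ is read as a survival function, this is the property ``new better than
used in expectation'' of reliability theory \citep{barlow1975}.

\begin{remark}[Risk from a fixed start]
Fix $\theta\ne0$, let $m\to\infty$, and put $h_*:=|\theta|B\sqrt{b/m}$.
Inequality \eqref{eq:key} reads
$1/h_*\le1/|h_m|\le1/h_*+1/(|\theta|\sqrt N)$. So
$h_*^2\to\Lambda\in[0,\infty]$ implies $h_m^2\to\Lambda$. For finite $\Lambda$
it also implies $B/m=h_*/(|\theta|\sqrt N)\to0$. In either case
$\E Z_m^2\to1+\Lambda$. Passing to subsequences, $\E Z_m^2\to1$ if and only if
$bB^2/m\to0$. This is the risk equivalence that \citet{suvorikova2026} state
for $\theta=1$.
\end{remark}

\subsection{Subadditivity and Gaussian Shape}
\label{app:shape}

\begin{proposition}[No weight dominates]
\label{prop:flat}
Under Assumption~\ref{ass:damping}, at $\lambda=\mu$ the decrements
$D_j:=r_{j-1}-r_j$ are nonnegative and satisfy $jD_{j+1}\le2w_j$ for $j\ge1$.
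Moreover, $0<\max_{j<m}w_j^2\le5v_m$ for $m\ge2$.
\end{proposition}

\begin{proof}
The response $r_j$ is a fixed linear combination of $\eps_j$ and
$\eps_{j-1}$, so it inherits \eqref{eq:velocity}:
\[
 D_1=(1+\gamma)a,\qquad D_{j+1}=qD_j+ar_j\quad(j\ge1).
\]
Here $0\le q\le1$ and $0\le r_j\le1$. Hence $D_j\ge0$, and $r_j$ is
nonincreasing. We claim that $D_{i+k}\le D_i+D_k$ for $i,k\ge1$. For $k=1$
this follows from $ar_i\le D_1$, and the induction step is
\[
 D_{i+k+1}=qD_{i+k}+ar_{i+k}\le D_i+qD_k+ar_k=D_i+D_{k+1}.
\]
Since $w_j=D_1+\dots+D_j$, summing over the $j$ pairs with $i+k=j+1$ gives
$jD_{j+1}\le2w_j$.

It follows that $w_{j+1}\le(1+2/j)w_j\le(1+1/j)^2w_j$, so $w_j/j^2$ is
nonincreasing. Put $n=m-1$. Then $\max_{j<m}w_j=w_n\ge D_1>0$, and the
trapezoidal rule for the convex function $x^4$ gives
\[
 mv_m=\sum_{j=0}^nw_j^2\ge w_n^2\sum_{j=0}^n(j/n)^4
 \ge w_n^2\Bigl(\frac n5+\frac12\Bigr)\ge\frac m5\,w_n^2 .\qedhere
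\]
\end{proof}

The last display and the two deductions below follow \citet{suvorikova2026}.
They obtain the bound $w_j\ge(j/n)^2w_n$ from the explicit responses.

\begin{proof}[Proof of Statement~\ref{st:batch}]
We have $bB/N=B/m$ and $b/\sqrt N=\sqrt{b/m}$, so Statement~\ref{st:main}
gives $(h_m,v_m)\to(h,1)$. The coefficients in \eqref{eq:law} are at most
$N^{-1/2}$ in absolute value. For each $\tau>0$, the Lindeberg sum is
therefore at most $\E[\zeta^2\mathbf 1\{|\zeta|>\tau\sqrt N\}]$, which tends
to zero. Lindeberg's theorem gives $Z_m\Rightarrow\cN(h,1)$. The interval
covers exactly when $|Z_m|\le z$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:shape}]
The Berry--Esseen theorem \citep[Chapter~3]{chen2011} states that independent
centered variables $X_i$ with $\sum_i\E X_i^2=1$ satisfy
\[
 \dK\Bigl(\cL\Bigl(\sum_iX_i\Bigr),\cN(0,1)\Bigr)
 \le C_{\rm BE}\sum_i\E|X_i|^3 .
\]
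By \eqref{eq:law}, $(Z_m-h_m)/\sqrt{v_m}$ is a linear combination of the
$\zeta_{i,\ell}$ whose squared coefficients sum to one. By
Proposition~\ref{prop:flat}, each coefficient is at most $\sqrt{5/N}$ in
absolute value. The sum of third absolute moments is thus at most
$\nu_3\sqrt{5/N}$, which proves the first bound.

For $m\ge4B$, \eqref{eq:finite} gives $0\le1-v_m\le2B/m\le1/2$. The
$s$-derivative of $\Phi(xe^s)$ is bounded in absolute value by
$\sup_y|y|\phi(y)=\phi(1)$. Hence
\[
 \dK\bigl(\cN(h_m,v_m),\cN(h_m,1)\bigr)
 \le\frac{\phi(1)}2\log\frac1{v_m}\le\phi(1)(1-v_m)\le2\phi(1)\frac Bm .
\]
Also $\dK(\cN(h_m,1),\cN(0,1))\le|h_m|/\sqrt{2\pi}$. The triangle inequality
completes the proof.
\end{proof}

\subsection{An Energy Identity and the Spectral Separation}
\label{app:spectrum}

\begin{proposition}[Energy identity]
\label{prop:energy}
The relations \eqref{eq:energy} hold for every method and every eigenvalue
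with $a'>0$.
\end{proposition}

\begin{proof}
Put $z_j:=\eps_j-\beta\eps_{j-1}$ and $y_j:=2r_j-z_j$, so that $z_0=1-\beta$
and $y_0=1+\beta$. From \eqref{eq:response},
\[
 z_{j+1}=z_j-ar_j,\qquad
 r_{j+1}-z_{j+1}=\beta\eps_j+\gamma(\eps_{j+1}-\eps_j)=qr_j .
\]
Consequently $y_{j+1}=2qr_j+z_{j+1}=a'r_j-y_j$. Define
$E_j:=z_j^2/a+y_j^2/a'$, which agrees with \eqref{eq:energy} at $j=0$. Using
$z_j+y_j=2r_j$ and $a+a'=2(1+q)$, we get
\[
 E_j-E_{j+1}=(2z_jr_j-ar_j^2)+(2y_jr_j-a'r_j^2)=2(1-q)\,r_j^2 .
\]
Since $q\le\beta<1$, summation gives $0\le E_m=E_0-2(1-q)Q_m\le E_0$. Thus
$Q_\infty<\infty$ and $r_j\to0$. Then $z_{j+1}=r_{j+1}-qr_j\to0$ and
$y_j\to0$, so $E_m\to0$. This proves the formula for $Q_\infty$. Finally,
$z_m=a(B-S_m)$ by \eqref{eq:telescope}, and $z_m^2\le aE_m\le aE_0$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:hb}]
For HB at $\lambda=L$ we have $q=\beta$ and
\[
 (1-\beta,\ 1+\beta,\ a,\ a')
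 =\frac{(4\sqrt\kappa,\ 2\kappa+2,\ 4\kappa,\ 4)}{(\sqrt\kappa+1)^2},
 \qquad E_0=\frac{\kappa^2+2\kappa+5}{(\sqrt\kappa+1)^2}.
\]
So $B(L)=1/\sqrt\kappa$ and $E_0/a\le2\kappa$, and \eqref{eq:energy} gives
\begin{equation}
 Q_\infty(L)=\frac{\kappa^{3/2}}8+\frac{2\kappa+5}{8\sqrt\kappa},\qquad
 |S_m(L)|\le\frac1{\sqrt\kappa}+\sqrt{2\kappa}\le\frac52\sqrt\kappa .
 \label{eq:hb-sums}
\end{equation}

To bound $Q_\infty(L)-Q_m(L)$, we reflect the stiff direction onto the
least-curved one. From now on, symbols without an argument refer to
$\lambda=\mu$. Since $\alpha(\mu+L)=2(1+\beta)$, the three sequences
\[
 \eps_j,\qquad \eps_j-\eps_{j+1},\qquad(-1)^j\eps_j(L)\qquad(j\ge-1)
\]
all satisfy $x_{j+1}=(1+\beta-a)x_j-\beta x_{j-1}$. Their initial pairs
$(x_{-1},x_0)$ are $(1,1)$, $(0,a)$, and $(-1,1)$. As $\gamma=0$, linearity
gives
\[
 (-1)^jr_j(L)=2D_{j+1}/a-r_j\qquad(j\ge0).
\]
Both $D_{j+1}$ and $r_j$ are nonnegative. Proposition~\ref{prop:flat} gives
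$D_{j+1}\le2/m$ for $j\ge m$. Also $\sum_jD_j\le1$,
$\sum_jr_j^2\le B=\sqrt\kappa$, and $a\ge1/\kappa$. Therefore
\[
 0\le Q_\infty(L)-Q_m(L)
 \le\frac4{a^2}\sum_{j\ge m}D_{j+1}^2+\sum_{j\ge m}r_j^2
 \le\frac{8\kappa^2}m+\sqrt\kappa .
\]
The last term of $Q_\infty(L)$ in \eqref{eq:hb-sums} lies in
$[0,\sqrt\kappa]$, so $|Q_m(L)-\kappa^{3/2}/8|\le\sqrt\kappa+8\kappa^2/m$.
Inserting this and the bound on $S_m(L)$ in \eqref{eq:relative} proves the
inequality. Its right-hand side is $o(\kappa^{3/2})$ in the stated regime.

For SGD at $\lambda=L$, we have $r_0=1$ and $r_j=0$ for $j\ge1$. Thus
$v_m(L)=1-1/m$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:nag}]
For every eigenvalue, $1/\kappa\le a\le1$, $q\le\beta$, and
$a'\ge2(1+\beta)-(1+2\beta)=1$. The tuning satisfies
$(1-\beta)\sqrt\kappa=1+\beta\le2$. Hence $E_0\le2(1+\beta)^2\le8$, and
\eqref{eq:energy} gives
\begin{equation}
 0<B\le2\sqrt\kappa,\qquad
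 0\le Q_m\le\frac{(1+\beta)^2}{1-\beta}\le2\sqrt\kappa,\qquad
 |S_m-B|\le\sqrt{8\kappa}\le3\sqrt\kappa .
 \label{eq:nag-sums}
\end{equation}
By \eqref{eq:relative},
$m|v_m(\lambda)-1|\le|Q_m-2B|+2|S_m-B|\le4\sqrt\kappa+6\sqrt\kappa$.

Now take $\lambda=\mu$ and let $\kappa\to\infty$. Then $\beta\to1$, $a'\to4$,
and $E_0=(1+\beta)^2(1+1/a')\to5$. Table~\ref{tab:policies} gives
$1-q\sim2/\sqrt\kappa$ and $B\sim2\sqrt\kappa$. So
$Q_\infty\sim\frac54\sqrt\kappa$ and $2B-Q_\infty\sim\frac{11}4\sqrt\kappa$.
By \eqref{eq:key},
\[
 0\le(2B-Q_\infty)-m(1-v_m)=\sum_{j\ge m}r_j(2-r_j)
 \le2(B-S_m)\le\frac{2B^2}m,
\]
which is $o(\sqrt\kappa)$ when $m/\sqrt\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:directions}]
We insert \eqref{eq:nag-sums} into the norm comparison of
\citet{suvorikova2026}. Write $\|p\|_M^2:=p^\trans Mp$. Scale $x$ so that
$p:=H^{-1}x$ has $\|p\|_\Sigma^2=x^\trans V_\star x=1$; then $\|p\|_P\le1$.
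By Proposition~\ref{prop:law},
$N\Var(x^\trans\bar u_m)=m^{-1}\sum_{j<m}\|p-R_jp\|_\Sigma^2$. Expanding the
squares and using Cauchy--Schwarz and $\Sigma\preceq\chi P$, we obtain
\[
 m\bigl|N\Var(x^\trans\bar u_m)-1\bigr|
 \le\chi\sum_{j<m}\|R_jp\|_P^2+2\sqrt\chi\,\Bigl\|\sum_{j<m}R_jp\Bigr\|_P .
\]
In a common orthonormal eigenbasis of $P$ and $H$, the right-hand side is at
most $\chi\max_\lambda Q_m(\lambda)+2\sqrt\chi\max_\lambda|S_m(\lambda)|$. By
\eqref{eq:nag-sums}, this is at most $(2\chi+10\sqrt\chi)\sqrt\kappa$.
\end{proof}

\end{document}
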